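# A Short Proof of the DESS Regret Bound without Confidence Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming recommender systems must adapt to drifting user interests. The DESS algorithm of He et al. selects their embedding sizes with a discounted linear bandit and comes with a high-probability regret bound. The usual proof of such a bound requires all confidence intervals to hold at once. Under discounting, the inequality used for this step is now known to be false, and its standard repair changes the algorithm. We give a short proof that omits the step. A deterministic inequality bounds the amount by which an estimate leaves its interval, and one application of Markov's inequality controls the total. Drift is handled by a scalar Cauchy–Schwarz inequality. We obtain a sharper, scale-invariant regret bound with the original exploration radius. It implies the bound of He et al. with its exact constants under a mild normalization, and we show that their inequality is false if no normalization is imposed.

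**Keywords:** Contextual bandit; Non-stationarity; Discounted least squares; Dynamic regret

## 1 Introduction

A recommender trained on a data stream has to decide repeatedly whether to enlarge the embedding of a user or an item. He et al. [1] treat this decision as a two-armed linear bandit with drifting parameters. Their policy, DESS, is a version of discounted LinUCB [2]. Their main result, Theorem 1 of [1], bounds its dynamic regret for every discount factor.

The existing arguments have three drawbacks. First, the proof in [1] rests on two lemmas that are stated without proof. Second, both that proof and the simplest related analysis we know, by Wang, Zhao and Zhou [4, 5], use an event on which the noise is controlled in every round. Wu [6] showed that the radius used by DESS does not in general provide such an event for discounted noise. A union bound over $L$ rounds provides one, but it replaces $\log(1/\delta)$ by $\log(L/\delta)$ in the algorithm and in the bound. Third, these analyses estimate drift in vector norms, which takes extra steps and loses a factor $\sqrt d$.

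We allow the intervals to fail and charge the failures to the regret. A failure is expensive only when the interval is wide. A wide interval forces a small eigenvalue of the variance matrix, hence a small determinant, and then the radius has room to spare. The two effects cancel, leaving a deterministic multiple of a random variable with mean at most one.

Our contributions are as follows:

- We prove the regret bound with no confidence event, stopping time, maximal inequality or union bound. The only probabilistic inequalities used are Hoeffding's lemma and Markov's inequality.
- We bound drift by one scalar Cauchy–Schwarz inequality, with no dependence on the dimension.
- We recover the constants of [1] for every $\delta$, $\gamma$ and $D$, and show by examples that the conventions under which we read that theorem cannot be dropped.

## 2 Related Work

**Discounted Linear Bandits.** The index used by DESS, the discounted determinant argument and the split between recent and old observations come from Russac, Vernade and Cappé [2]. The five-term bound in [1] has the form of a bound of Faury et al. [3] for generalized linear bandits. Wang et al. [4, 5] simplified the analysis and obtained the rate $\widetilde O(d^{3/4}B_L^{1/4}L^{3/4})$ for a different exploration bonus. Table 1 compares their route, with the correction of [6], to ours.

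*Table 1: Steps of the two proofs.*

| Step | [4, 5] with [6] | This paper |
|---|---|---|
| Noise in one round | Self-normalized tail bound, derived from a Gaussian mixture | The mixture's mean and a pointwise inequality |
| All rounds | Union bound, with an enlarged radius | Markov's inequality once, with the original radius |
| Drift | Expansion into increments, exchange of sums, Cauchy–Schwarz, trace bound | Scalar Cauchy–Schwarz |
| Summation | Telescoping logarithms | Telescoping logarithms |

**Self-Normalized Concentration.** The Gaussian mixture is classical [7, 8]. Wu [6] explains why the discounted mixtures do not form a supermartingale, although each has mean at most one. We use only the latter fact, and we reprove it.

**Other Borrowed Ideas.** Paying for the expected error of an index, instead of excluding errors, is familiar from the analyses of MOSS [9] and posterior sampling [10]. Our drift estimate adapts the way Zanette et al. [11] bound the effect of misspecification on least squares. The step we have not seen elsewhere is inequality (4) below, together with its use in place of a confidence event.

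## 3 Preliminaries

This section fixes the model and the policy. We write $\|z\|_W^2=z^\top Wz$. Appendix A lists the notation.

### 3.1 Bandit Model

There are $K\ge2$ arms. DESS has $K=2$: keep the embedding size or increase it [1, Section 4.3]. In round $l=1,\dots,L$, the learner sees $x_l\in\mathbb R^d$, selects an arm $a_l$ and receives a reward $r_l$. Arm $a$ has mean reward $\mu_{l,a}=\langle x_l,\theta^*_{l,a}\rangle$, where $\|x_l\|\le U$ and $\|\theta^*_{l,a}\|\le S$.

Let $\mathcal H_l$ be the history just before $r_l$ is drawn, including $x_l$, $a_l$ and the current parameters. The noise $\eta_l=r_l-\mu_{l,a_l}$ satisfies $\mathbb E[\eta_l\mid\mathcal H_l]=0$. As in [1, Appendix B.1], the regret is

$$R_L=\sum_{l=1}^L\Big(\max_a\mu_{l,a}-\mu_{l,a_l}\Big).$$

### 3.2 Search Policy

The inputs are $\lambda,\sigma,S,U>0$ and $\gamma,\delta\in(0,1)$. For a round $l$ and an arm $a$, give each earlier round $s<l$ the weight $p_s=\mathbf 1(a_s=a)\gamma^{l-1-s}$. Following [1, Eqs. (6)–(8)], set

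$$V_{l,a}=\lambda I+\sum_{s<l}p_sx_sx_s^\top,\qquad \widetilde V_{l,a}=\lambda I+\sum_{s<l}p_s^2x_sx_s^\top,\qquad \hat\theta_{l,a}=V_{l,a}^{-1}\sum_{s<l}p_sr_sx_s. \tag{1}$$

The radius is $\beta_l=\sqrt\lambda S+\alpha_l$, where

$$\alpha_l=\sigma\sqrt{2\log(1/\delta)+d\log A_l},\qquad A_l=1+\frac{U^2(1-\gamma^{2l})}{\lambda d(1-\gamma^2)}. \tag{2}$$

The policy selects an arm maximizing

$$\langle x_l,\hat\theta_{l,a}\rangle+\beta_lw_{l,a},\qquad\text{where } w_{l,a}=\|V_{l,a}^{-1}x_l\|_{\widetilde V_{l,a}}.$$

Since $\lambda I\preceq\widetilde V_{l,a}\preceq V_{l,a}$,

$$w_{l,a}^2\le\|x_l\|^2_{V_{l,a}^{-1}}\le\|x_l\|^2_{\widetilde V_{l,a}^{-1}}\le U^2/\lambda. \tag{3}$$

Definition (1) discounts every arm in every round, as does the analysis in [1]. The recursion and pseudocode in [1] discount only the selected arm. Section 5 shows that the theorem is false for that variant, so we use (1).

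## 4 Theoretical Analysis

We state the assumptions, three lemmas and the regret bound. Complete proofs are in Appendix B.

**Definition 1 (Variation).** Let $v_j=\max_a\|\theta^*_{j+1,a}-\theta^*_{j,a}\|$.

**Assumption 1 (Variation Budget).** $\sum_{j=1}^{L-1}v_j\le B_L$.

**Assumption 2 (Bounded Reward).** The rewards of every arm, and hence the means $\mu_{l,a}$, lie in $[0,2\sigma]$.

We use the deterministic quantities

$$m=\max\Big(1,\frac{U^2}{\lambda}\Big),\qquad \rho=\frac{U}{\sqrt{\lambda(1-\gamma)}},\qquad h_l=\frac{U}{\sqrt{\lambda A_l}},$$

$$G=L\log\frac1\gamma+\log\Big(1+\frac{U^2(1-\gamma^L)}{\lambda d(1-\gamma)}\Big),\qquad F=\beta_L\sqrt{32\,m\,dLG}.$$

The noise enters through

$$N_{l,a}=\sum_{s<l}p_s\eta_sx_s,\qquad Z_{l,a}=\|N_{l,a}\|_{\widetilde V_{l,a}^{-1}},\qquad M_{l,a}=\frac{\exp\big(Z_{l,a}^2/(2\sigma^2)\big)}{\sqrt{\det(\widetilde V_{l,a}/\lambda)}}.$$

**Lemma 1.** *For each $l$ and $a$, we have $\mathbb E M_{l,a}\le1$. Moreover, on every outcome,*

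$$w_{l,a}Z_{l,a}\le\alpha_lw_{l,a}+\sigma\delta h_lM_{l,a}. \tag{4}$$

The coefficient of $M_{l,a}$ in (4) does not involve the width. This matters because the optimal arm may be rarely played, so we have no useful bound on the sum of its widths. The next two lemmas are deterministic.

**Lemma 2.** *For an integer $D\ge1$, let $\Delta_l=2SU\rho^2\gamma^D+U\rho\sum_{j=\max(1,l-D)}^{l-1}v_j$. Then*

$$|\langle x_l,\hat\theta_{l,a}\rangle-\mu_{l,a}|\le\beta_lw_{l,a}+\sigma\delta h_lM_{l,a}+\Delta_l.$$

**Lemma 3.** *We have $\sum_{l=1}^Lw_{l,a_l}\le\sqrt{\tfrac32Km\,dLG}$ and $\sum_{l=1}^Lh_l\le\sqrt{2dLG}$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, both statements below hold for all integers $D\ge1$.*

*(a) For any $K\ge2$,*

$$R_L\le\frac K2F+4SU\rho^2\gamma^DL+2U\rho DB_L. \tag{5}$$

*(b) Let $K=2$ and $0<c\le\mu_{l,a}\le k$ for all $l,a$. Suppose that $S,U\ge1$, or more generally that*

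$$11\,\beta_L\min(1,U)\ge\sqrt\lambda. \tag{6}$$

*Then*

$$\begin{aligned}R_L\le{}&\sqrt{32\max(1,U^2/\lambda)}\,\frac kc\,\beta_L\sqrt{dL}\sqrt{L\log\frac1\gamma+\log\Big(1+\frac{U^2(1-\gamma^L)}{\lambda d(1-\gamma)}\Big)}\\&+\frac{8k^2SU^3\gamma^D}{c\lambda(1-\gamma)}L+\frac{8k^2SU^4\gamma^D}{c\lambda^{3/2}(1-\gamma)^{3/2}}L\\&+\frac{4k^2UD}{c\sqrt\lambda}\sqrt{\frac d{1-\gamma}}\,B_L+\frac{4k^2U^2D}{c\lambda}\frac{\sqrt d}{1-\gamma}B_L.\end{aligned} \tag{7}$$

Inequality (7) is Theorem 1 of [1], where $k$ and $c$ are the supremum and infimum of $\langle x,\theta\rangle$. The condition $c>0$ is implicit there, since the right side is undefined for $c=0$ and negative for $c<0<k$.

Condition (6) is not stated in [1]. Some condition of this kind is necessary, because a change of units can make the last two terms of (7) arbitrarily small without changing the regret (Section 5). Part (a) needs neither (6) nor $c>0$.

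**Corollary 1.** *Fix $K,S,U,\lambda,\sigma$, and let $\widetilde O$ hide logarithmic factors in $L$ and $1/\delta$. Provided the chosen $1-\gamma$ lies in $[1/L,1/2]$, with probability at least $1-\delta$:*

- *the choice $\gamma=1-(B_L/(\sqrt dL))^{2/5}$ gives $R_L=\widetilde O(d^{9/10}B_L^{1/5}L^{4/5})$;*
- *the choice $\gamma=1-(B_L/(dL))^{1/2}$ gives $R_L=\widetilde O(d^{3/4}B_L^{1/4}L^{3/4})$.*

The first rate is Corollary 1 of [1], whose proof also suppresses logarithms. The second is the rate of [4], here obtained for DESS with its own radius.

## 5 Counterexamples

This section is not used in the proof. It answers three questions about the statement, each negatively:

- **RQ1:** Does (7) hold for an arbitrary number of arms?
- **RQ2:** Does (7) hold if only the selected arm is discounted?
- **RQ3:** Does (7) hold without any normalization?

### 5.1 Setting

Take $d=1$, $x_l=U=S=\lambda=1$, $\sigma=\delta=1/2$, a fixed tie-breaking rule and large $L$. Rewards are deterministic and lie in $[1/4,1]$. Thus $k/c$ and $k^2/c$ are at most $4$, and $1\le\beta_l=O(\sqrt{\log L})$. For $\gamma=1-1/L$ we have $F=O(\sqrt L\log L)$.

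### 5.2 Results and Analysis

**Number of Arms (RQ1).** Let $K=L+1$ and $\gamma=1-1/L$. If all arms pay $1/2$, some arm is never selected. Raising its reward to $1$ leaves the run unchanged and gives $R_L=L/2$ with $B_L=0$. For large $D$, the right side of (7) is $O(\sqrt L\log L)$.

**Discounting Rule (RQ2).** Let $K=2$ and $\gamma=1-L^{-2/5}$, and discount only the selected arm. Let arm 1 pay $1/2$ and arm 2 pay $1/4$.

An arm with constant reward $\mu$ and total observation weight $n$ has estimate $\mu n/(1+n)$. Its width lies between $(1+n)^{-1}$ and $(1+n)^{-1/2}$. Hence arm 1 always has index at least $1/2$, and arm 2 can be selected only while its weight is at most $16\beta_L^2$. After $j\le L^{2/5}$ selections, that weight is at least $j/4$. So arm 2 is selected $O(\log L)$ times, and it is absent from some interval of length $\Omega(L/\log L)$.

Raise its reward to $1$ on that interval. The run is unchanged, Assumption 1 holds with $B_L=3/2$, and $R_L=\Omega(L/\log L)$. For $D=\lceil L^{2/5}\log L\rceil$, the right side of (7) is $O(L^{4/5}\log L)$.

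**Normalization (RQ3).** Use (1) with $K=2$ and $\gamma=1-1/L$. Every observation keeps weight at least $1/4$, so the preceding construction again gives $R_L=\Omega(L/\log L)$ with $B_L=3/2$. Fix $D$ so that the second and third terms of (7) sum to at most $1$. Now rescale by

$$(x_l,U,\lambda,\theta^*,S,B_L)\mapsto(tx_l,\;tU,\;t^2\lambda,\;\theta^*/t,\;S/t,\;B_L/t).$$

The means, the indices, the regret and the first three terms of (7) are unchanged. The last two terms are divided by $t$. For large $t$ the right side is therefore $O(\sqrt L\log L)$, and (7) fails.

## 6 Conclusion

The regret bound for DESS does not require its confidence intervals to hold simultaneously. Inequality (4) bounds each failure by a term with small mean, and a first-moment bound on their sum suffices. Together with a scalar estimate of the drift, this gives a short proof with the original radius and constants. Since (4) uses nothing about the current context except its norm, it may also be useful for other discounted algorithms affected by [6].

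## A Notations

| Symbol | Meaning |
|---|---|
| $K,\ L,\ d$ | Number of arms, horizon, dimension |
| $U,\ S,\ B_L$ | Bounds on contexts, parameters and total variation |
| $w_{l,a},\ \beta_l,\ \alpha_l$ | Width, radius, noise part of the radius |
| $A_l$ | Upper bound on the average eigenvalue of $\widetilde V_{l,a}/\lambda$ |
| $N_{l,a},\ Z_{l,a},\ M_{l,a}$ | Weighted noise, its normalized length, its Gaussian mixture |
| $h_l,\ \Delta_l$ | Scale of the excess error, bound on the drift error |
| $F$ | First term of (7) without the factor $k/c$ |

## B Theorem Proof

In B.1 and B.2 we fix $l$ and $a$ and drop these subscripts where no confusion can arise.

### B.1 Proof of Lemma 1

Given $\mathcal H_s$, the vector $p_sx_s$ is known, and $\eta_s$ is centered and lies in an interval of length $2\sigma$. Hoeffding's lemma gives $\mathbb E[e^{t\eta_s}\mid\mathcal H_s]\le e^{t^2\sigma^2/2}$ for all real $t$. Conditioning successively, for every $\xi\in\mathbb R^d$,

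$$\mathbb E\exp\Big(\frac{\langle\xi,N\rangle}\sigma-\frac12\sum_{s<l}p_s^2\langle\xi,x_s\rangle^2\Big)\le1.$$

Average over $\xi\sim\mathcal N(0,I/\lambda)$. By completing the square, the average of the exponential is

$$\Big(\frac\lambda{2\pi}\Big)^{d/2}\int\exp\Big(\frac{\langle\xi,N\rangle}\sigma-\frac12\|\xi\|_{\widetilde V}^2\Big)\,d\xi=M.$$

Hence $\mathbb EM\le1$.

For (4), we may assume $w>0$. Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $\widetilde V/(\lambda A)$. Taking the trace in (1) gives $\sum_i\nu_i\le d$, and (3) gives $w^2\le h^2/\nu_1$. Since $\log t\le t-1$,

$$\sum_i\log\nu_i\le\log\nu_1+\sum_{i\ge2}(\nu_i-1)\le\log\frac{h^2}{w^2}+1.$$

By the definitions of $M$ and $\alpha$, and by $1+\log t\le t$ once more,

$$\frac{Z^2-\alpha^2}{\sigma^2}=\log(\delta^2M^2)+\sum_i\log\nu_i\le1+\log\frac{\delta^2h^2M^2}{w^2}\le\frac{\delta^2h^2M^2}{w^2}.$$

Thus $(wZ)^2\le(\alpha w)^2+(\sigma\delta hM)^2$, which implies (4). ∎

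### B.2 Proof of Lemma 2

Let $y=V^{-1}x_l$, so that $w=\|y\|_{\widetilde V}\ge\sqrt\lambda\|y\|$. By (1),

$$\langle x_l,\hat\theta-\theta^*_l\rangle=\langle y,N\rangle-\lambda\langle y,\theta_l^*\rangle+\sum_{s<l}p_s\langle y,x_s\rangle\langle x_s,\theta^*_s-\theta^*_l\rangle.$$

The first two terms have total absolute value at most $wZ+\sqrt\lambda Sw$. By (4), this is at most $\beta w+\sigma\delta hM$.

In the sum, the rounds $s<l-D$ have total weight at most $\gamma^D/(1-\gamma)$. Each has $|\langle y,x_s\rangle|\le U^2/\lambda$ and $|\langle x_s,\theta_s^*-\theta_l^*\rangle|\le2SU$. They therefore contribute at most $2SU\rho^2\gamma^D$.

The remaining rounds satisfy $|\langle x_s,\theta^*_s-\theta^*_l\rangle|\le U\sum_{j=\max(1,l-D)}^{l-1}v_j$. By Cauchy–Schwarz and (3),

$$\sum_{s<l}p_s|\langle y,x_s\rangle|\le\Big(\sum_{s<l}p_s\Big)^{1/2}\|y\|_V\le\frac{\|x_l\|_{V^{-1}}}{\sqrt{1-\gamma}}\le\rho.$$

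So the sum is at most $\Delta_l$ in absolute value. ∎

### B.3 Proof of Lemma 3

The first bound is the determinant argument of [2], applied to each arm. Let $u_l=\|x_l\|^2_{V_{l,a_l}^{-1}}\in[0,m]$. By (1),

$$V_{l+1,a}\succeq\gamma\big(V_{l,a}+\mathbf 1(a_l=a)x_lx_l^\top\big),$$

so $\det V_{l+1,a}\ge\gamma^d\big(1+\mathbf 1(a_l=a)u_l\big)\det V_{l,a}$. Telescoping and using $\det W\le(\operatorname{tr}W/d)^d$ gives

$$\sum_{l:\,a_l=a}\log(1+u_l)\le dL\log\frac1\gamma+\log\det(V_{L+1,a}/\lambda)\le dG.$$

By concavity, $\log(1+u_l)\ge(u_l/m)\log2\ge 2u_l/(3m)$. Summing over arms and using (3), we get $\sum_lw_{l,a_l}^2\le\frac32Km\,dG$.

For the second bound, (2) gives $A_l\ge\gamma^2A_{l-1}+U^2/(\lambda d)$ and $A_0=1$. Hence

$$\frac1d\sum_lh_l^2\le\sum_l\Big(1-\frac{\gamma^2A_{l-1}}{A_l}\Big)\le\sum_l\log\frac{A_l}{\gamma^2A_{l-1}}=2L\log\frac1\gamma+\log A_L\le2G.$$

Both claims now follow from Cauchy–Schwarz. ∎

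### B.4 Proof of Theorem 1

**Part (a).** Suppose $a_l$ is not optimal. Apply Lemma 2 to $a_l$ and to an optimal arm, and use that $a_l$ maximizes the index. This gives

$$\max_a\mu_{l,a}-\mu_{l,a_l}\le2\beta_lw_{l,a_l}+\sigma\delta h_l\sum_aM_{l,a}+2\Delta_l.$$

The inequality is trivial when $a_l$ is optimal. By Lemma 1 and Markov's inequality, with probability at least $1-\delta$,

$$\delta\sum_{l,a}h_lM_{l,a}\le K\sum_lh_l.$$

This event does not depend on $D$. On it, sum over $l$, using $\beta_l\le\beta_L$ and Lemma 3. Each $v_j$ occurs in at most $D$ of the $\Delta_l$, so

$$R_L\le\big(\sqrt{6Km}\,\beta_L+\sqrt2K\sigma\big)\sqrt{dLG}+4SU\rho^2\gamma^DL+2U\rho DB_L. \tag{8}$$

The rest of the proof only compares constants.

If $A_L>16$, then $\beta_L\ge\sigma\sqrt{\log16}\ge\sqrt2\sigma$. For $K\ge2$ we have $\sqrt{6K}+K\le(\sqrt3+1)K\le\frac K2\sqrt{32}$, so (8) gives (5).

If $A_L\le16$, then $U\le4\sqrt\lambda\,h_l$ for every $l\le L$. All means lie in $[0,SU]$, so Lemma 3 gives $R_L\le SUL\le4\beta_L\sum_lh_l\le F$. Again (5) holds.

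**Part (b).** Note that $S,U\ge1$ implies (6), because $\beta_L\ge\sqrt\lambda S$. With $\Gamma=(k^2/c)(1+\rho)$, the right side of (7) equals

$$\frac kcF+2\Gamma\big(4SU\rho^2\gamma^DL+2\sqrt d\,\rho DB_L\big).$$

If $kL\le F$, then $R_L\le kL\le F$ and (7) holds. Otherwise, $G\ge L(1-\gamma)$ gives $k>F/L\ge\sqrt{32(1-\gamma)}\,\beta_L$. By (6),

$$2\Gamma\ge2k\rho\ge\frac{11\,\beta_LU}{\sqrt\lambda}\ge\max(1,U).$$

Each term of (5) is then at most the corresponding term above, which proves (7). ∎

### B.5 Proof of Corollary 1

Let $\varepsilon=1-\gamma\in[1/L,1/2]$ and $D=\lceil2\varepsilon^{-1}\log L\rceil$. Then $\gamma^D\le L^{-2}$, $\beta_L=\widetilde O(\sqrt d)$ and $G=\widetilde O(L\varepsilon)$. By (5),

$$R_L=\widetilde O\big(dL\varepsilon^{1/2}+B_L\varepsilon^{-3/2}\big).$$

For $\varepsilon=(B_L/(\sqrt dL))^{2/5}$, the first term is $d^{9/10}B_L^{1/5}L^{4/5}$, and the second is the smaller quantity $\sqrt dL\varepsilon$. For $\varepsilon=(B_L/(dL))^{1/2}$, both terms equal $d^{3/4}B_L^{1/4}L^{3/4}$. ∎
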